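# Beyond the wall: the speed-$N^2$ large deviations of the ground state of spherical spin glasses with two-spin interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large deviations of the ground-state energy $e_{\min}$ of a mixed spherical spin glass change speed at a critical energy $e_c$, the "wall". We determine the large deviation function beyond the wall for every mixture containing both a two-spin term and a higher-order term, with or without a Gaussian random field. We prove that $\mathbb P(e_{\min}\ge e)=\exp(-N^2\Psi(e)+o(N^2))$, where $\Psi$ is given by a convex problem coupling a Coulomb gas to a Parisi functional. We then obtain the exact leading behaviour of $\Psi(e_c+\varepsilon)$ as $\varepsilon\downarrow0$. It is proportional to $\varepsilon^2$, to $\varepsilon^2/\ln(1/\varepsilon)$, or to $\varepsilon^{6(r-2)/(2r-3)}$, where $r$ is the lowest degree above two in the mixture. The last case requires $r\ge4$ and full replica-symmetry breaking at small overlaps, and its amplitude is universal. For $r=4$ this establishes, for spherical ground states, the $12/5$ law predicted by Parisi and Rizzo.

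## I. Introduction

### A. Model

The global minimum of a high-dimensional random landscape fluctuates very asymmetrically. One unusually deep valley suffices to lower it, whereas raising it requires all valleys to be shallow together. Spherical spin glasses allow this asymmetry to be studied exactly. Their Hamiltonian is the centred Gaussian field on the sphere $\mathbf x^2=N$ of $\mathbb R^N$ with covariance
$$
\mathbb E\,H(\mathbf x)H(\mathbf y)=Nf\Big(\frac{\mathbf x\cdot\mathbf y}{N}\Big),\qquad f(q)=\Gamma q+g(q),\qquad g(q)=\sum_{p\ge2}g_pq^p. \tag{1}
$$
Here $\Gamma\ge0$ is the variance of a random magnetic field, $g_p\ge0$, and the series has radius of convergence larger than one. We study $e_{\min}=N^{-1}\min H$.

**Standing assumptions.** We assume that $g_2>0$ and that $g_p>0$ for some $p\ge3$. The smallest such $p$ is denoted by $r$. Dividing $H$ by $\sqrt{2g_2}$, we fix $g_2=1/2$, and we put
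$$
\zeta(q)=g(q)-q^2/2,\qquad \tau=\zeta'(1).
$$
On the unit sphere one can then write
$$
-N^{-1}H(\sqrt N x)=h\cdot x+W_A(x),\qquad W_A(x)=\tfrac12\,x\cdot Ax+Y(x), \tag{2}
$$
with three independent ingredients. The vector $h$ is Gaussian with entries of variance $\Gamma/N$. The matrix $A$ belongs to the Gaussian Orthogonal Ensemble (GOE), and its empirical spectral law $\nu_A$ tends to the semicircle law $\sigma$ on $[-2,2]$. The field $Y$ has covariance $\zeta(x\cdot y)/N$.

### B. Typical ground-state energy and the wall

For $\Gamma=0$ the energy $e_{\min}$ converges to a constant $e_c$, given by the zero-temperature Crisanti–Sommers formula [2–4]. Lacroix-A-Chez-Toine, Fyodorov and Le Doussal [1] used replicas to compute the speed-$N$ large deviation function (LDF) $\mathcal L(e)$ of $e_{\min}$, recovering the rigorous two-spin result of Dembo and Zeitouni [5]. They treated two classes of models, distinguished by the sign of the Schwarzian derivative
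$$
\mathcal S(q)=\frac{g^{(4)}(q)}{g''(q)}-\frac32\Big(\frac{g'''(q)}{g''(q)}\Big)^2 .
$$
A negative sign gives one-step replica-symmetry breaking (1RSB), and a positive sign gives full replica-symmetry breaking (FRSB).

Two of their findings motivate this paper. For $\Gamma>0$, their function $\mathcal L(e)$ diverges as $e\uparrow e_c$, which is why they call $e_c$ a wall. For $\Gamma=0$ in the FRSB class, it vanishes like $(e_c-e)^\eta$, with
$$
\eta=\frac{3(r-2)}{2r-3}. \tag{3}
$$
They left open the determination of the LDF, at a higher speed, for $e>e_c$.

### C. Large deviations beyond the wall and aim of the paper

For the pure two-spin model without field, the question is how to push all the eigenvalues of $A$ below a given level. The speed is $N^2$, and the LDF vanishes cubically at $e_c$ [6,7]. For general mixtures, Huang and Sellke [8] proved that the speed beyond the wall is at least $N^2$. To our knowledge, the pure two-spin model was the only one with a known finite LDF at this speed.

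Parisi and Rizzo [9] studied the analogous problem for the Sherrington–Kirkpatrick (SK) model, using a negative number of replicas proportional to $N$. By resumming an expansion that diverges at every order, they predicted that the speed-$N^2$ LDF starts with the power $12/5$. They also predicted that its amplitude depends on an FRSB model only through the slope of the Parisi function at the origin. On the opposite side of the typical value, where the speed is $N$, there are now rigorous results for Ising spins [10–12].

Our aim is to compute the speed-$N^2$ LDF under the standing assumptions, and to deduce from it the behaviour at the wall. The proof uses the multi-species Parisi formula of Bates and Sohn [13], the large deviation principle of Ben Arous and Guionnet [14], and an adaptation of Chatterjee's argument for disorder chaos [15]. The idea that many nearly orthogonal near-optimal points improve concentration comes from Subag [16] and from [8].

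Section II states the results. Section III derives the LDF from two statements about a fixed matrix $A$, and Section IV discusses what remains open. The two statements are proved in Appendices A and B. Appendices C and D analyse the vicinity of the wall.

## II. Main results

### A. Large deviation function for a generic mixture

For a probability measure $\nu$ on $\mathbb R$, let $\lambda_+(\nu)$ be the supremum of its support, and define
$$
I(\nu)=\frac14\int\lambda^2\,d\nu-\frac12\iint\ln|\lambda-\lambda'|\,d\nu\,d\nu-\frac38,\qquad G_\nu(b)=\int\frac{d\nu(\lambda)}{(b-\lambda)_+}.
$$
Here $1/0=\infty$, and $I(\nu)=\infty$ if the second moment is infinite. The Coulomb-gas energy $I$ is nonnegative and vanishes only at $\sigma$.

Let $\mathcal C$ be the set of real convex nondecreasing functions on $[0,\tau)$. We introduce the functional
$$
\mathcal P(\nu,\varphi)=\frac12\int_0^1\varphi(\zeta'(q))\,dq+\frac12\int_0^\tau G_\nu(\varphi(t))\,dt,\qquad \mathcal E(\nu)=\inf_{\varphi\in\mathcal C}\mathcal P(\nu,\varphi). \tag{4}
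$$
It can be finite only if $\varphi(0)\ge\lambda_+(\nu)$.

**Theorem 1.** *Under the standing assumptions, for every $\Gamma\ge0$ and $e\in\mathbb R$,*
$$
\lim_{N\to\infty}\frac1{N^2}\ln\mathbb P(e_{\min}\ge e)=-\Psi(e),\qquad \Psi(e)=\min\{I(\nu):\mathcal E(\nu)\le-e\}. \tag{5}
$$
*The function $\Psi$ is finite and convex, and it vanishes exactly for $e\le e_c=-\mathcal E(\sigma)$. The minimiser $\nu_e$ is unique. Conditionally on $e_{\min}\ge e$, the spectral law $\nu_A$ converges weakly to $\nu_e$ in probability.*

The slope $\varphi'(\zeta'(q))$ plays the role of the zero-temperature Parisi function. Formally setting $\tau=0$ gives $\mathcal E(\nu)=\lambda_+(\nu)/2$, which is the hard constraint of [6,7]. For $\tau>0$ the eigenvalues instead feel the repulsive potential
$$
F_\varphi(\lambda)=\frac12\int_0^\tau\frac{dt}{\varphi(t)-\lambda}, \tag{6}
$$
whose shape is optimised along with the gas.

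### B. Behaviour near the wall

Let $\varphi_*$ be the unique minimiser of $\mathcal P(\sigma,\cdot)$, and write $G=G_\sigma$. Since $\varphi_*(0)\ge2$ and $\varphi_*'(0)\ge0$, the following three cases are exhaustive.

**Theorem 2.** *Under the standing assumptions, the following asymptotics hold as $\varepsilon\downarrow0$.*

*(a) If $\varphi_*(0)>2$, then, with $y(t)=G(\varphi_*(t))$,*
$$
\Psi(e_c+\varepsilon)\sim\frac{\varepsilon^2}{V},\qquad V=\sum_{j\ge1}jc_j^2,\qquad c_j=\int_0^\tau\frac{y(t)^{j+1}}{1-y(t)^2}\,dt .
$$

*(b) If $\varphi_*(0)=2$ and $\alpha=\varphi_*'(0)>0$, then*
$$
\Psi(e_c+\varepsilon)\sim\frac{3\alpha^2\varepsilon^2}{\ln(1/\varepsilon)} .
$$

*(c) If $\varphi_*(0)=2$ and $\varphi_*'(0)=0$, then $r\ge4$ and*
$$
\Psi(e_c+\varepsilon)\sim\mathcal A_r\,\kappa^{6/(2r-3)}\,\varepsilon^{2\eta},\qquad \kappa=r(r-1)g_r .
$$
*Here $\eta$ is given by (3), and the constant $\mathcal A_r\in(0,\infty)$, defined in (9), depends only on $r$.*

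The two classes considered in [1] fit into this classification as follows. Define $\varphi_0$ by
$$
\varphi_0(\zeta'(q))=g''(q)^{1/2}+g''(q)^{-1/2},\qquad\text{so that}\qquad \varphi_0'(\zeta'(q))=z(q):=\frac{g'''(q)}{2g''(q)^{3/2}}. \tag{7}
$$
The function $z$ is the usual FRSB Parisi function.

**Proposition 3.** *(i) If $\mathcal S\ge0$ on $[0,1]$, then $\varphi_*=\varphi_0$. Thus case (b) holds with $\alpha=3g_3$ if $r=3$, and case (c) holds if $r\ge4$.*

*(ii) If $\mathcal S\le0$ on $[0,1]$ and $\mathcal S\not\equiv0$, then case (a) holds and $\varphi_*$ is affine, with some slope $\alpha>0$. With $y_0=y(0)$ and $y_1=y(\tau-)$,*
$$
V=\frac1{\alpha^2}\ln\frac{(1-y_0y_1)^2}{(1-y_0^2)(1-y_1^2)} .
$$

*(iii) Whenever $\varphi_*(0)=2$ and $\varphi_*'(0)=0$, one has $r\ge4$ and $\varphi_*=\varphi_0$ on some interval $[0,t_1]$ with $t_1>0$.*

For example, an FRSB model with $g_3=0<g_4$ satisfies
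$$
\Psi(e_c+\varepsilon)\sim\mathcal A_4\,z'(0)^{6/5}\,\varepsilon^{12/5},\qquad z'(0)=12g_4 .
$$
Both the exponent and the dependence on the Parisi function are those predicted in [9].

### C. The universal amplitude

The constant $\mathcal A_r$ comes from a Coulomb gas at the spectral edge. For a function $k$ on $\mathbb R$, put
$$
\|k\|^2=\frac12\iint\Big(\frac{k(u)-k(v)}{u-v}\Big)^2du\,dv .
$$
With $u_\pm=\max(\pm u,0)$, the unperturbed edge is described by
$$
d\rho_0=\frac{\sqrt{u_-}}{\pi}\,du,\qquad n_0(u)=\frac{2}{3\pi}u_-^{3/2},\qquad \psi_*(s)=\frac14\big((r-1)s\big)^{2(r-2)/(r-1)} .
$$

Let $\psi$ be convex and nondecreasing on $[0,\infty)$, and let $\rho$ be a locally finite positive measure on $(-\infty,\psi(0)]$. Write $n(u)=\rho((u,\infty))$. We call the pair $(\rho,\psi)$ *admissible* if $\|n-n_0\|<\infty$. For such a pair and $b\ge\psi(0)$, set
$$
\mathcal I(\rho)=\frac12\|n-n_0\|^2+\frac23\int u_+^{3/2}d\rho,\qquad \mathcal G_\rho(b)=\int\Big[\frac{n(u)}{(b-u)^2}-\frac{n_0(u)}{u^2}\Big]du,
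$$
$$
\mathcal Q(\rho,\psi)=\frac12\int_0^\infty\mathcal B(s)\,ds,\qquad \mathcal B=\frac{\psi+\psi_*}{2\sqrt{\psi_*}}+\mathcal G_\rho(\psi). \tag{8}
$$
Appendix D shows that these integrals are well defined in $(-\infty,\infty]$ for $r\ge4$. The amplitude is
$$
\mathcal A_r=\inf\Big\{\frac{\mathcal I(\rho)}{|\mathcal Q(\rho,\psi)|^{2\eta}}:\ (\rho,\psi)\text{ admissible},\ \mathcal Q(\rho,\psi)<0\Big\}. \tag{9}
$$

## III. Derivation of the large deviation function

Throughout the proofs, $c$ and $C$ denote positive constants that may change from line to line.

### A. Properties of the functional

**Lemma 4.**

1. *$\mathcal E$ is nondecreasing in the stochastic order. Translating $\nu$ by $a$ adds $a/2$ to $\mathcal E(\nu)$.*
2. *The infimum in (4) may be restricted to Lipschitz $\varphi$ with $\varphi(0)>\lambda_+(\nu)$.*
3. *Suppose $\nu_n\to\nu$ weakly and $\mathcal P(\nu_n,\varphi_n)$ is bounded above. Then a subsequence of $\varphi_n$ converges locally uniformly on $[0,\tau)$ to some $\varphi\in\mathcal C$, with $\mathcal P(\nu,\varphi)\le\liminf\mathcal P(\nu_n,\varphi_n)$. In particular $\mathcal E$ is lower semicontinuous, and the infimum in (4) is attained when finite.*
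4. *$\mathcal P$ is jointly convex in $\varphi$ and the quantile function of $\nu$, and strictly convex in $\varphi$ where finite. The functional $I$ is strictly convex in the quantile function where finite.*

*Proof.* Statement 1 is immediate. For 2, add a small constant to $\varphi$, and then continue it by a supporting line beyond a point close to $\tau$.

For 3, the numbers $\varphi_n(0)\ge\lambda_+(\nu_n)$ are bounded below. The first term of (4) then bounds $\varphi_n(t)$ for each $t<\tau$. Being convex and nondecreasing, the $\varphi_n$ are equi-Lipschitz on each $[0,t]$, so a subsequence converges. The inequality follows from Fatou's lemma, because $1/(b-\lambda)_+$ is nonnegative and lower semicontinuous.

Statement 4 follows from the convexity of $1/x_+$, $-\ln x$ and $x^2$. ∎

Since $I$ has compact level sets, the minimum in (5) is attained. It is finite, as one sees by translating $\sigma$. Lemma 4(4) gives the uniqueness of $\nu_e$ and of $\varphi_*$, and the convexity of $\Psi$. Finally, $\Psi(e)=0$ if and only if $\mathcal E(\sigma)\le-e$.

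### B. Fixed two-spin couplings

Let $\nu=\sum_sm_s\delta_{a_s}$ have finitely many atoms, all with $m_s>0$. A *block sequence* for $\nu$ is a sequence of deterministic symmetric $N\times N$ matrices $A_N$ whose eigenvalues are the $a_s$, with multiplicities $N_s$ satisfying $N_s/N\to m_s$.

**Proposition 5.** *For every block sequence, $\mathbb E\max W_{A_N}\to\mathcal E(\nu)$.*

**Proposition 6.** *For every block sequence and every $\varepsilon>0$, there is $c>0$ such that, for large $N$,*
$$
\mathbb P\big(\max W_{A_N}\le\mathcal E(\nu)-\varepsilon\big)\le\exp(-N^{2+c}).
$$

The proofs are in Appendices A and B. Proposition 6 says that the higher-order couplings cannot raise the ground-state energy at a cost of order $N^2$. We now extend both statements to general spectra. The symbol $\mathbb P_Y$ denotes probability with respect to $Y$ alone.

**Lemma 7.** *Let $\nu$ be a probability measure and $E\in\mathbb R$.*

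*(a) If $E<\mathcal E(\nu)$, there are an open neighbourhood $O$ of $\nu$ and $c>0$ such that, for large $N$, all $h$, and all $A$ with $\nu_A\in O$,*
$$
\mathbb P_Y\big(\max(h\cdot x+W_A)\le E\big)\le\exp(-N^{2+c}).
$$

*(b) If $E>\mathcal E(\nu)$, and deterministic matrices satisfy $\nu_{A_N}\to\nu$ and $\limsup\lambda_{\max}(A_N)\le\lambda_+(\nu)$, then $\mathbb P_Y(\max W_{A_N}\le E)\to1$.*

*Proof.* (a) Given $\delta\in(0,1)$, choose $L$ and $\delta'<\delta$ with $\nu((-L,L])>1-\delta'$. Condition $\nu$ on $(-L,L]$ and move each point to the largest multiple of $\delta$ strictly below it. Call the result $\nu'$, and let $\nu''$ be its dilation by $(1-\delta)^{-1/2}$. As $\delta\to0$ we have $\nu''\to\nu$. By lower semicontinuity we may fix $\delta$ such that $\sqrt{1-\delta}\,\mathcal E(\nu'')>E$.

Let $O$ be the set of $\tilde\nu$ such that $\tilde\nu((a,\infty))>(1-\delta')\nu'([a,\infty))$ for every atom $a$ of $\nu'$. This set is open and contains $\nu$.

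Put $N'=\lfloor(1-\delta)N\rfloor$, and fix a block sequence $A''$ for $\nu''$. If $\nu_A\in O$, Cauchy interlacing gives an $N'$-dimensional subspace of $h^\perp$ on which, in a suitable orthonormal basis,
$$
A\ge\sqrt{N'/N}\,A''_{N'}-o(1)
$$
as quadratic forms, uniformly in $A$ and $h$. The restriction of $Y$ to this subspace has the law of $\sqrt{N'/N}$ times the same field in dimension $N'$. Proposition 6 now gives the claim.

(b) Choose $\varphi$ with $\varphi(0)>\lambda_+(\nu)$ and $\mathcal P(\nu,\varphi)<E$. Take a fine finite grid that avoids the atoms of $\nu$ and whose top point lies slightly above $\lambda_+(\nu)$. Round the eigenvalues of $A_N$ up to this grid. Then raise to the top point all eigenvalues from cells of zero $\nu$-mass, together with a small positive fraction of those from each other cell.

The result is a block sequence dominating $A_N$. Its limiting law $\nu'$ can be made arbitrarily close to $\nu$, with $\lambda_+(\nu')$ arbitrarily close to $\lambda_+(\nu)$. Hence we can arrange $\mathcal E(\nu')\le\mathcal P(\nu',\varphi)<E$. Proposition 5 and Gaussian concentration finish the proof. ∎

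### C. Averaging over the two-spin couplings

We complete the proof of Theorem 1. The eigenvalues of $A$ have joint density
$$
Z_N^{-1}\prod_{i<j}|\lambda_i-\lambda_j|\,\exp\Big(-\frac N4\sum_i\lambda_i^2\Big).
$$
By [14], $N^{-2}\ln Z_N\to-3/8$, and $\nu_A$ satisfies a large deviation principle in the weak topology, with speed $N^2$ and good rate function $I$. Since $\nu_A\to\sigma$ and $\lambda_{\max}(A)\to2$ in probability, Lemma 7 shows that $e_c=-\mathcal E(\sigma)$.

**Upper bound.** Let $\mathcal F$ be a closed set of measures, and let
$$
K<\inf\{I(\nu):\nu\in\mathcal F,\ \mathcal E(\nu)\le-e\}.
$$
On the compact set $\mathcal F\cap\{I\le K\}$ we have $\mathcal E>-e$. Cover this set by finitely many neighbourhoods from Lemma 7(a). The uncovered part of $\mathcal F$ is closed, and $I>K$ there. Conditioning on $(A,h)$ therefore gives
$$
\limsup N^{-2}\ln\mathbb P(\nu_A\in\mathcal F,\ e_{\min}\ge e)\le-K. \tag{10}
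$$

**Lower bound.** Fix $\varepsilon>0$. We first construct a measure $\nu$, with compact support and bounded density, such that $I(\nu)<\Psi(e)+\varepsilon$ and $\mathcal E(\nu)<-e$.

Start from a small left translate $\nu$ of $\nu_e$, and choose $\varphi$ with $\varphi(0)>\lambda_+(\nu)$ and $\mathcal P(\nu,\varphi)<-e$. Next condition $\nu$ on $[-L,\infty)$. Both $I$ and $\mathcal P(\cdot,\varphi)$ converge to their previous values as $L\to\infty$. Finally convolve with the uniform law on $[-\delta,\delta]$. This increases $\mathcal E$ by at most $\delta/2$. It increases $I$ by at most $\delta^2/12$, because the logarithmic energy is convex and translation invariant.

Let $\Omega_N$ be the event that all eigenvalues are at most $\lambda_+(\nu)$ and that their empirical law is within Lévy distance $\delta_N$ of $\nu$. If $\delta_N\to0$ slowly, then $\nu^{\otimes N}(\Omega_N)\to1$. The relative entropy of $\nu^{\otimes N}$ with respect to the GOE eigenvalue law is $N^2I(\nu)+o(N^2)$. The entropy inequality thus gives
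$$
\mathbb P(\Omega_N)\ge\exp\big(-N^2I(\nu)-o(N^2)\big).
$$

Choose $a>0$ with $\mathcal E(\nu)<-e-a$. By Lemma 7(b), $\mathbb P_Y(\max W_A\le-e-a)\to1$ uniformly on $\Omega_N$. Also $\mathbb P(|h|\le a)\ge\exp(-CN)$. These three bounds prove the lower bound in (5).

Finally, apply (10) to the complement of an open neighbourhood of $\nu_e$. By compactness and uniqueness one may take $K>\Psi(e)$, which proves the conditional convergence. ∎

## IV. Discussion and conclusion

When two-spin interactions are present, the cheapest way to cross the wall is, to leading exponential order, to deform the spectrum of the two-spin couplings. The random field can be suppressed at a cost of order $N$, so $\Psi$ does not depend on $\Gamma$. Close to the wall, the optimal cost comes from the whole spectrum in case (a), from all scales between the edge and the bulk in case (b), and from the edge alone in case (c). In case (c) the exponent is exactly twice the exponent $\eta$ found in [1] on the other side of $e_c$.

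Several questions remain. We have not evaluated $\mathcal A_r$. If the universality proposed in [9] extends across spin types, $\mathcal A_4$ should be the constant $a_+$ estimated there as $0.36$. Our proofs do not cover the SK model or positive temperature. We also take $N\to\infty$ before $\varepsilon\to0$, so the matching of Theorem 2 with the tails of the typical fluctuations is still to be established.

## Appendix A: Ground-state energy at fixed two-spin couplings

We first record a standard estimate. Let $Y_p$ be the homogeneous part of $Y$ of degree $p$. The Sudakov–Fernique inequality gives $\mathbb E\max|Y_p|\le3\sqrt{pg_p}$. By Kellogg's inequality [17], the Lipschitz constant of $Y_p$ on the unit ball is at most $p\max|Y_p|$. Therefore
$$
\mathbb E\,\mathrm{Lip}(Y)\le3\sum_{p\ge3}p^{3/2}\sqrt{g_p}<\infty. \tag{A1}
$$
It follows that $(\beta N)^{-1}\mathbb E\ln\int\exp(\beta NW_{A_N})$ tends to $\mathbb E\max W_{A_N}$ as $\beta\to\infty$, uniformly in $N$. This holds for the uniform probability measure on the sphere, and likewise on any product of spheres in the eigenspaces of $A_N$.

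We use the following case of [13, Theorem 1.3].

> Consider a centred Gaussian field on a finite product of spheres of dimensions $N_s$, where $N_s/N\to m_s>0$. Suppose its covariance is $N\xi(R)$, where $R=(R_s)$ lists the normalised overlaps. Suppose $\xi$ is a polynomial with nonnegative coefficients and no terms of degree below two, and is convex when all $R_s\in[0,1]$. Put $\xi^s=m_s^{-1}\partial_s\xi$ and $\theta=R\cdot\nabla\xi-\xi$. Then the free energy converges to the infimum of
> $$
> \sum_s\frac{m_s}2\Big[b_s-1-\ln b_s+\int_0^1\frac{(\xi^s\circ\Phi)'(u)}{b_s-d_s(u)}\,du\Big]-\frac12\int_0^1X(u)\,(\theta\circ\Phi)'(u)\,du,
> $$
> where $d_s(u)=\int_u^1X\,(\xi^s\circ\Phi)'$. The infimum runs over distribution functions $X$ on $[0,1]$, continuous nondecreasing maps $\Phi^s:[0,1]\to[0,1]$ with $\sum_sm_s\Phi^s(u)=u$, and numbers $b_s>d_s(0)$.

The covariance in [13] differs from $N\xi$ by a uniform $o(N)$. By Gaussian interpolation this does not affect the limit.

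*Proof of Proposition 5.* Suppose first that $\zeta$ is a polynomial. Fix the squared norms $w_s>0$, with $\sum_sw_s=1$, of the projections of $x$ on the eigenspaces of $A_N$. The quadratic part of $W_{A_N}$ then equals $\frac12\sum_sw_sa_s$. The quoted theorem applies to $\beta NY$, with $\xi(R)=\beta^2\zeta(\sum_sw_sR_s)$.

The map $u\mapsto q=\sum_sw_s\Phi^s(u)$ is a bi-Lipschitz bijection of $[0,1]$. Define $\psi$ and $c_s$ by
$$
\psi(0)=0,\qquad \psi'(\zeta'(q))=\beta X(u),\qquad b_s=\beta\frac{w_s}{m_s}\big(c_s+\psi(\tau)\big).
$$
Then $b_s-d_s(u)=\beta(w_s/m_s)(c_s+\psi(\zeta'(q)))$. An integration by parts gives
$$
\int_0^1X\,(\theta\circ\Phi)'\,du=\beta\Big(\psi(\tau)-\int_0^1\psi(\zeta'(q))\,dq\Big).
$$
The limiting free energy divided by $\beta$ is therefore the infimum of $J-(2\beta)^{-1}\sum_sm_s(1+\ln b_s)$, where
$$
J(w;c,\psi)=\frac12\Big[\sum_sw_sc_s+\int_0^1\psi(\zeta'(q))\,dq+\sum_sm_s\int_0^\tau\frac{dt}{c_s+\psi(t)}\Big].
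$$
The infimum is over $c_s>0$ and convex $\psi$ with $\psi(0)=0$ and $0\le\psi'\le\beta$.

For fixed $(c,\psi)$ the logarithmic correction vanishes as $\beta\to\infty$. Moreover, for large $\beta$,
$$
\sum_sm_s(1+\ln b_s)\le C\ln\beta+\sum_sc_s\le C(\ln\beta+J),
$$
where $C$ depends on $w$ but not on $(c,\psi)$. Hence the limiting expected maximum of $Y$ at fixed $w$ is $\inf J$, taken over $c_s>0$ and Lipschitz $\psi\in\mathcal C$ with $\psi(0)=0$.

Using (A1), a finite net of values of $w$, and Gaussian concentration, we obtain
$$
\lim_{N\to\infty}\mathbb E\max W_{A_N}=\sup_w\,\inf_{c,\psi}\Big[\frac12\sum_sw_sa_s+J(w;c,\psi)\Big].
$$
The infimum is finite and concave in $w$, so the supremum may be taken over the closed simplex. The bracket is affine in $w$ and convex in $(c,\psi)$. The minimax theorem [18] thus allows us to exchange supremum and infimum.

The supremum over $w$ replaces $\sum_sw_s(a_s+c_s)$ by $b=\max_s(a_s+c_s)$. At fixed $b$, the best choice is $c_s=b-a_s$. With $\varphi=b+\psi$ the expression becomes $\mathcal P(\nu,\varphi)$, and Lemma 4(2) identifies its infimum with $\mathcal E(\nu)$.

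For general $\zeta$, let $\zeta_n$ be its truncation at degree $n$. Given $\delta>0$, we have $\zeta_n'\le\zeta'\le(1+\delta)\zeta_n'$ on $[0,1]$ for large $n$. By (4), $\mathcal E(\nu)$ is nondecreasing in the function $\zeta'$. It therefore lies between the limiting expected maxima for the polynomials $\zeta_n$ and $(1+\delta)\zeta_n$. By the bound on $\mathbb E\max|Y_p|$, the expected maxima for these two polynomials approach the one for $\zeta$ as $n\to\infty$ and $\delta\to0$, uniformly in $N$. ∎

## Appendix B: Rigidity of the higher-order couplings

To prove Proposition 6, we construct a probability measure on near-maximisers whose overlap satisfies $\iint|x\cdot y|^3\le N^{-1-c}$. Since $\zeta$ has no quadratic term, averages of $Y$ under such a measure are very costly to change.

### 1. Disorder chaos

Fix a block sequence and $\beta>0$. Let $Y^1,Y^2$ be copies of $Y$ with correlation $\gamma\in[0,1]$. Draw $x$ and $y$ independently from the corresponding Gibbs measures, whose densities are proportional to $\exp(\beta NW_{A_N})$. Put $u_\ell(\gamma)=\mathbb E\langle(x\cdot y)^{2\ell}\rangle$. The next proof adapts that of [15, Theorem 1.4].

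**Lemma 8.** *For each $\gamma\in[1/2,1)$ there are $\theta\in(0,1]$ and $C$ such that $u_\ell(\gamma)\le(C\ell/N)^{\theta\ell}$ for all large $N$ and all $\ell\ge1$.*

*Proof.* Let $x',y'$ be further independent samples from the two Gibbs measures. Gaussian integration by parts gives
$$
u_\ell'(\gamma)=\beta^2N\,\mathbb E\big\langle(x\cdot y)^{2\ell}\,[\zeta(x\cdot y)-\zeta(x\cdot y')-\zeta(x'\cdot y)+\zeta(x'\cdot y')]\big\rangle .
$$
The four overlaps have the same law, and $|\zeta(R)|\le\zeta(1)R^2$. Hölder's inequality yields $u_\ell'\le KNu_{\ell+1}$, with $K=4\beta^2\zeta(1)$. Thus $M(\gamma,\lambda)=\mathbb E\langle\exp(\lambda N(x\cdot y)^2)\rangle$ satisfies $\partial_\gamma M\le K\partial_\lambda M$ for $\lambda\ge0$. Consequently
$$
M(\gamma,\lambda)\le M(0,\lambda+K\gamma).
$$

At $\gamma=0$ the points $x,y$ are independent, and their laws are invariant under rotations of each eigenspace. Their overlap is therefore sub-Gaussian, with variance parameter $1/\min_sN_s\le1/(m_0N)$, where $m_0=\frac12\min_sm_s$. Hence $M(0,m_0/4)\le\sqrt2$. For $\gamma_0=\min(1/2,m_0/(8K))$ we get $M(\gamma_0,m_0/8)\le\sqrt2$, and so $u_\ell(\gamma_0)\le(C\ell/N)^\ell$.

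The Wiener chaos expansion of the vector $\langle x^{\otimes2\ell}\rangle$ shows that $u_\ell(\gamma)=\sum_jv_j\gamma^j$, with $v_j\ge0$ and $\sum_jv_j\le1$. Writing $\gamma=\gamma_0^\theta$, Hölder's inequality gives $u_\ell(\gamma)\le u_\ell(\gamma_0)^\theta$. ∎

### 2. Proof of Proposition 6

Write $W=W_{A_N}$, and let $Y'$ be an independent copy of $Y$. Let $\mu$ be the conditional expectation, given $Y$, of the Gibbs measure with disorder $\sqrt\gamma\,Y+\sqrt{1-\gamma}\,Y'$. Then $\mathbb E\iint(x\cdot y)^{2\ell}d\mu\,d\mu=u_\ell(\gamma)$.

A Gibbs average of $W$ is at least $(\beta N)^{-1}\ln\int\exp(\beta NW)$. By (A1), we can therefore fix $\beta$ large and $\gamma$ close to one so that
$$
\mathbb E\Big[\max W-\int W\,d\mu\Big]\le\frac{\varepsilon}{20}.
$$
Now use Markov's inequality, Proposition 5, Gaussian concentration and Lemma 8. For large $N$, with probability at least $1/2$, we have simultaneously
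$$
\int W\,d\mu\ge\mathcal E(\nu)-\frac\varepsilon2,\qquad \mathrm{Lip}(W)\le C,\qquad \iint(x\cdot y)^{2\ell}d\mu\,d\mu\le20^\ell\Big(\frac{C\ell}N\Big)^{\theta\ell}\quad\text{for all }\ell\ge1 .
$$
Call such a realisation of $Y$ *good*, and fix one. The last double integral is the squared Euclidean norm of $\int x^{\otimes2\ell}d\mu$. Pairing this tensor with $v^{\otimes2\ell}$ gives
$$
\|v\cdot x\|_{L^{2\ell}(\mu)}\le C(\ell/N)^{\theta/4}\qquad\text{for all }|v|\le1,\ \ell\ge1. \tag{B1}
$$

Let $n=\lceil N^{1-\theta/8}\rceil$. Let $\Pi$ be the orthogonal projection that removes the top $n$ eigenvectors of $\Sigma=\int xx^{\mathsf T}d\mu$. Since $\operatorname{tr}\Sigma=1$, all remaining eigenvalues are at most $1/n$. Hence
$$
\iint(x\cdot\Pi y)^2\,d\mu\,d\mu=\operatorname{tr}\big[(\Pi\Sigma\Pi)^2\big]\le1/n .
$$
Apply (B1) with $v=\Pi y$ and $\ell=\lceil12/\theta\rceil$. It shows that $|x\cdot\Pi y|>N^{-\theta/6}$ has $\mu\otimes\mu$-probability at most $CN^{-2}$. Therefore
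$$
\iint|x\cdot\Pi y|^3\,d\mu\,d\mu\le N^{-\theta/6}/n+CN^{-2}\le CN^{-1-\theta/24}. \tag{B2}
$$

The projection moves typical points very little. Indeed, the unit sphere of the removed subspace has a $1/2$-net with at most $5^n$ points. Applying (B1) with $\ell=n$ to these points gives
$$
\big\||x-\Pi x|\big\|_{L^{2n}(\mu)}\le2\sqrt5\,C(n/N)^{\theta/4}\to0 .
$$
Let $\mu'$ be the law of $\Pi x/|\Pi x|$ under $\mu$, conditioned on $|\Pi x|\ge1/2$. The Lipschitz bound and (B2) show that, for large $N$,
$$
\int W\,d\mu'\ge\mathcal E(\nu)-\frac{3\varepsilon}4,\qquad \iint\zeta(x\cdot y)\,d\mu'\,d\mu'\le CN^{-1-\theta/24}.
$$

Let $\Delta$ be any element of the Cameron–Martin space of $Y$ with norm at most $T=N^{1+\theta/96}$. By the Cauchy–Schwarz inequality,
$$
\Big|\int\Delta\,d\mu'\Big|\le T\Big(\frac1N\iint\zeta(x\cdot y)\,d\mu'\,d\mu'\Big)^{1/2}\le CN^{-\theta/96}.
$$
Thus $\max(W+\Delta)>\mathcal E(\nu)-\varepsilon$. It follows that no good realisation lies in the Cameron–Martin $T$-neighbourhood of the event $\{\max W\le\mathcal E(\nu)-\varepsilon\}$. This neighbourhood therefore has probability at most $1/2$. By the Gaussian isoperimetric inequality [19], the event itself has probability at most $\exp(-T^2/2)$. ∎

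## Appendix C: Analysis of the different regimes

We write $E_c=-e_c=\mathcal P(\sigma,\varphi_*)$. For $b>2$ and $y=G(b)$ we have
$$
b=y+\frac1y,\qquad -G'(b)=\frac{y^2}{1-y^2},\qquad G''(b)=2(b^2-4)^{-3/2}.
$$
As $p\downarrow0$, $G(2+p)=1-\sqrt p+O(p)$ and $-G'(2+p)\sim1/(2\sqrt p)$.

### 1. The typical solution

Let $q(t)$ be the inverse function of $\zeta'$, and put
$$
p(t)=\varphi_*(t)-2,\qquad w(t)=-G'(\varphi_*(t)).
$$

**Lemma 9.** *One has $\int_0^\tau w\,dt=1$, and $\int(\varphi-\varphi_*)\,dq\ge\int(\varphi-\varphi_*)\,w\,dt$ for all $\varphi\in\mathcal C$.*

*Proof.* Perturb $\varphi_*$ by a small positive multiple of a nonnegative $\psi\in\mathcal C$. Minimality and monotone convergence give $\int\psi w\,dt\le\int\psi\,dq$. In particular $\int w\,dt\le1$, so $p>0$ on $(0,\tau)$. The competitors $2+(1-s)p$ with $s\downarrow0$ show that equality holds for $\psi=p$.

Define
$$
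\Delta(t_0)=\int(t-t_0)_+\,(dq-w\,dt)\ge0 .
$$
By convexity, $p(t)=\int(t-t_0)_+\,M(dt_0)$ for a positive measure $M$ on $[0,\tau)$, with $M(\{0\})=\varphi_*'(0)$. Equality for $\psi=p$ means that $\Delta=0$ on the support of $M$. This support contains $0$, because $p>0$ on $(0,\tau)$. Hence $0\le\Delta'(0)=\int w\,dt-1$, which proves the first claim. For the second, apply the inequality to $\psi=\varphi-\varphi(0)$ and subtract the equality for $p$. ∎

*Proof of Proposition 3.* The function (7) satisfies $-G'(\varphi_0(t))=1/\zeta''(q(t))=q'(t)$. Thus $\varphi_0$ minimises the integrand of $\mathcal P(\sigma,\cdot)$ pointwise. Also $\Delta''=q'-w$ has the sign of $\varphi_*-\varphi_0$ on $(0,\tau)$, and both $\Delta$ and $\Delta'$ vanish at $0$ and at $\tau$. Finally $z'=\mathcal S/(2\sqrt{g''})$. The sign arguments below are in the spirit of [20].

(i) Here $\varphi_0$ is convex and nondecreasing, so it is the minimiser.

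(ii) Since $\mathcal S$ is analytic, $\varphi_0$ is strictly concave, and $\varphi_*-\varphi_0$ is strictly convex. The boundary conditions force $\Delta''$ to change sign at least twice. Its signs are therefore $+,-,+$. This implies $\Delta>0$ on $(0,\tau)$, so $M=\alpha\delta_0$ with $\alpha>0$. By convexity it also implies $\varphi_*(0)>\varphi_0(0)=2$. Changing variables from $t$ to $y$ gives $c_j=(y_0^j-y_1^j)/(j\alpha)$, and summing gives $V$.

(iii) Here $M(\{0\})=0$, so the support of $M$ accumulates at $0$. At each support point in $(0,\tau)$ the function $\Delta$ has a minimum, so $\Delta'=0$ and $\varphi_*\ge\varphi_0$ there. Hence $z(0)=\varphi_0'(0)=0$, that is, $r\ge4$. Then $\varphi_0$ is strictly convex on $[0,t_1]$ for a sufficiently small support point $t_1>0$.

Suppose the support had a gap $(t_2,t_3)\subset(0,t_1)$. On this gap $\varphi_*$ is affine, and it is at least $\varphi_0$ at both ends. So $\Delta''>0$ on the gap, contradicting $\Delta'(t_2)=\Delta'(t_3)=0$. Therefore $\Delta\equiv0$ and $\varphi_*=\varphi_0$ on $[0,t_1]$. ∎

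### 2. Energy of a deformation

For a signed measure $\mu$ of mass zero, write $D(\mu)=-\iint\ln|\lambda-\lambda'|\,d\mu\,d\mu$. This is a nonnegative quadratic form. Expanding $I$ around $\sigma$ gives
$$
I(\nu)=\frac12D(\nu-\sigma)+\int U\,d\nu,\qquad U(\lambda)=\frac12\int_2^{\max(|\lambda|,2)}\sqrt{x^2-4}\,dx. \tag{C1}
$$
The seminorm of Section II C is invariant under translations and dilations. In Fourier variables it reads $\|F\|^2=\int_0^\infty\omega|\hat F(\omega)|^2d\omega$, where $\hat F(\omega)=\int F(u)\exp(i\omega u)\,du$.

Let $\mu=\nu-\sigma$ with $I(\nu)<\infty$, and let $k(\lambda)=\mu((\lambda,\infty))$. Plancherel's theorem gives
$$
D(\mu)=\|k\|^2,\qquad \Big|\int F\,d\mu\Big|\le\frac1\pi\|F\|\,D(\mu)^{1/2}\quad\text{for }F\in H^1(\mathbb R). \tag{C2}
$$

### 3. Quadratic regime: proof of Theorem 2(a)

Write $\lambda=2\cos\vartheta$. We use the expansions
$$
-\ln|\lambda-\lambda'|=\sum_{j\ge1}\frac2j\cos j\vartheta\cos j\vartheta',\qquad \frac1{b-\lambda}=\frac{y}{1-y^2}\Big(1+2\sum_{j\ge1}y^j\cos j\vartheta\Big).
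$$
They show that $c_j$ is the coefficient of $\cos j\vartheta$ in $F_{\varphi_*}$.

**Upper bound.** Let $\mu$ have mass zero, bounded density and compact support in $(-2,2)$. Put $\mu_j=\int\cos j\vartheta\,d\mu$. For small $s$, the measure $\nu=\sigma+s\mu$ is a probability measure, and
$$
I(\nu)=s^2\sum_j\mu_j^2/j,\qquad \mathcal E(\nu)\le\mathcal P(\nu,\varphi_*)=E_c+s\sum_jc_j\mu_j .
$$
These sequences $(\mu_j)$ are dense in the Hilbert space with squared norm $\sum_j\mu_j^2/j$. Indeed, a continuous linear form annihilating them defines a square-integrable cosine series without constant term. That series must be almost everywhere constant, hence zero. Approximating $\mu_j=-jc_j$ gives $\limsup\Psi(e_c+\varepsilon)/\varepsilon^2\le1/V$.

**Lower bound.** Let $\nu=\nu_{e_c+\varepsilon}$, and let $\varphi$ minimise $\mathcal P(\nu,\cdot)$. As $\varepsilon\to0$ we have $I(\nu)\to0$, so $\nu\to\sigma$. By Lemma 4 and the uniqueness of $\varphi_*$, $\varphi\to\varphi_*$ locally uniformly.

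Fix $R\in(2,\varphi_*(0))$. Then $F_\varphi\to F_{\varphi_*}$ uniformly on a complex neighbourhood of $[-R,R]$. The cosine coefficients $\tilde c_j$ of $F_\varphi(R\cos\vartheta)$ thus converge, and they decay geometrically, uniformly in small $\varepsilon$.

Let $\tilde\mu$ be the measure $\pi^{-1}\sum_{j\ge1}j\tilde c_j\cos j\vartheta\,d\vartheta$, transported to $[-R,R]$ by $\lambda=R\cos\vartheta$. It has mass zero, and $D(\tilde\mu)=\frac12\sum_jj\tilde c_j^2$. Its potential $-\int\ln|\lambda-\lambda'|\,d\tilde\mu(\lambda')$ is uniformly bounded on $\mathbb R$, and it equals $F_\varphi$ up to a bounded constant on $[-R,R]$.

We have $\mathcal P(\sigma,\varphi)\ge E_c$, and $F_\varphi\ge0$ on the support of $\nu$. The Cauchy–Schwarz inequality for $D$ therefore gives
$$
-\varepsilon\ge\int F_\varphi\,d(\nu-\sigma)\ge-\Big(I(\nu)\sum_jj\tilde c_j^2\Big)^{1/2}-C\,\nu(|\lambda|>R).
$$
By (C1), $\nu(|\lambda|>R)\le I(\nu)/U(R)$. Letting $\varepsilon\downarrow0$ and then $R\downarrow2$ yields $\liminf\Psi(e_c+\varepsilon)/\varepsilon^2\ge1/V$. ∎

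### 4. A lower bound for the marginal regimes

For $p>0$ and $b\in\mathbb R$, put
$$
B_p(b)=-G'(2+p)\,(b-2-p)+G_\nu(b)-G(2+p),\qquad K_p(\lambda)=\frac1{p+|\lambda-2|}.
$$
Lemma 9 gives
$$
2\big(\mathcal P(\nu,\varphi)-E_c\big)\ge\int_0^\tau B_{p(t)}(\varphi(t))\,dt. \tag{C3}
$$
In case (c) we have $w\,dt=dq$ on $[0,t_1]$. There, (C3) is an equality whenever $\varphi-\varphi_*$ is constant on $[t_1,\tau)$.

**Lemma 10.** *There are constants $C$ and $L_0\ge1$ with the following property. If $\delta$ is small and $I(\nu)\le\delta^6$, then $\lambda_+(\nu)\ge2-C\delta^2$. Moreover, for every $b$, with $\hat p=\min(p,1)$,*
$$
B_p(b)\ge\int K_p\,d(\nu-\sigma)-C\delta^6\hat p^{-5/2}\quad\text{and}\quad B_p(b)\ge-C\delta^3/\hat p\qquad\text{if }p\ge L_0\delta^2, \tag{C4}
$$
$$
B_p(b)\ge-C\delta^2p^{-1/2}\qquad\text{if }p\le L_0\delta^2. \tag{C5}
$$

*Proof.* Suppose $\lambda_+(\nu)\le2-a$, with $0<a\le1$. Apply (C2) to the tent function of height one on $[2-a,2+a]$. This gives $a^{3/2}\le C\delta^3$, which proves the first claim.

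Let $\tilde\nu$ be the image of $\nu$ under $\lambda\mapsto2-|\lambda-2|$. Then $G_\nu\ge G_{\tilde\nu}$, the function $G_{\tilde\nu}$ is convex, and
$$
(G_{\tilde\nu}-G)(2+p)=\int K_p\,d(\nu-\sigma).
$$
By scaling, $\|\partial_p^jK_p\|$ is a constant multiple of $p^{-1-j}$. So (C2) gives
$$
\big|(G_{\tilde\nu}-G)^{(j)}(2+p)\big|\le C\delta^3p^{-1-j},\qquad j=0,1,2. \tag{C6}
$$

Let $\tilde B_p\le B_p$ be defined with $\tilde\nu$ in place of $\nu$. At $b=2+p$ this convex function equals $\int K_p\,d(\nu-\sigma)$, and its derivative is $O(\delta^3p^{-2})$. If $p\ge L_0\delta^2$, with $L_0$ large and $\delta$ small, then (C6) shows that
$$
\tilde B_p''\ge c\,\big(p(p+4)\big)^{-3/2}\quad\text{on }[2+p/2,\,2+2p].
$$
It follows that $\tilde B_p'$ changes sign in this interval. The global minimum of $\tilde B_p$ is therefore at least $\tilde B_p(2+p)-C\delta^6p^{-5/2}(p+4)^{3/2}$. This is the first bound in (C4), and the second follows from (C6).

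For (C5), let $p\le p_1=L_0\delta^2$. We may assume $b\ge2-C\delta^2$, since otherwise $B_p(b)=\infty$. The difference $B_p-B_{p_1}$ is affine in $b$. Its slope lies in $[0,Cp^{-1/2}]$, and its value at $b=2$ is $O(\delta)$. Since $B_{p_1}\ge-C\delta$ and $\delta\le C\delta^2p^{-1/2}$, the bound follows. ∎

### 5. Logarithmic regime: proof of Theorem 2(b)

**Lower bound.** Let $\nu=\nu_{e_c+\varepsilon}$ and $\delta^6=\Psi(e_c+\varepsilon)$. Convexity gives $p'(t)\ge\alpha$, so $dt\le dp/\alpha$. The error terms in (C4) and (C5) therefore integrate to $O(\delta^3)$. From (C2) and (C3),
$$
2\varepsilon\le\frac{\sqrt2}\pi\,\delta^3\|F\|+C\delta^3,\qquad F=\int_{p(t)\ge L_0\delta^2}K_{p(t)}\,dt .
$$

The range $p(t)\ge1$ contributes $O(1)$ to $\|F\|$. As a function of $u=\lambda-2$, each $K_p$ is a positive mixture of the functions $\exp(-s|u|)$, so its Fourier transform is nonnegative. Hence
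$$
\|F\|\le\frac1\alpha\Big\|\int_{\delta^2}^1K_p\,dp\Big\|+C=\frac1\alpha\Big\|\ln\frac{1+|u|}{\delta^2+|u|}\Big\|+C .
$$
The last function differs from $\frac12\ln\frac{1+u^2}{\delta^4+u^2}$ by two dilates of $\ln\frac{1+|u|}{\sqrt{1+u^2}}$, which has finite seminorm. The Fourier transform of $\frac12\ln\frac{1+u^2}{\delta^4+u^2}$ is
$$
\frac{\pi}{|\omega|}\big(\exp(-\delta^2|\omega|)-\exp(-|\omega|)\big),
$$
so its squared seminorm is $2\pi^2\ln(1/\delta)+O(1)$. Altogether,
$$
\varepsilon\le\delta^3\big(\alpha^{-1}\sqrt{\ln(1/\delta)}+C\big).
$$
This implies $\delta^6\ge(3-o(1))\,\alpha^2\varepsilon^2/\ln(1/\varepsilon)$.

**Upper bound.** Remove from $\sigma$ a mass $a=c\delta^3$, uniformly from $[2-2\delta^2,2-\delta^2]$, and spread it uniformly on $[-1,0]$. For a small fixed $c$, the result $\nu$ is a probability measure. By (C1),
$$
I(\nu)=a^2\big(\ln(1/\delta)+O(1)\big).
$$
Since $p(t)\sim\alpha t$, we have $F_{\varphi_*}(2-v)\sim(2\alpha)^{-1}\ln(1/v)$ as $v\downarrow0$. Therefore
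$$
\mathcal E(\nu)\le\mathcal P(\nu,\varphi_*)=E_c-(1+o(1))\,\frac a\alpha\ln(1/\delta).
$$
Choose $\delta$ so that $(a/\alpha)\ln(1/\delta)$ exceeds $\varepsilon$ by a fixed factor, arbitrarily close to one. Then $\ln(1/\delta)\sim\frac13\ln(1/\varepsilon)$, and the matching bound follows. ∎

## Appendix D: Scaling limit at the spectral edge

We prove Theorem 2(c) by showing that the rescaled variational problem converges to (9). Put $m=r-2$. By Proposition 3(iii), $m\ge2$. The exponent $2m/(m+1)$ of $\psi_*$ then lies in $(1,2)$, so
$$
\Theta=\min\big(\psi_*^{-1/2},\,\psi_*^{-1}\big)
$$
is integrable on $(0,\infty)$.

### 1. The limiting functional

Suppose $k$ vanishes on $[u_0,\infty)$. Restricting the double integral defining $\|k\|$ to pairs on opposite sides of $u_0$ gives Hardy's inequality, and the Cauchy–Schwarz inequality then gives a second bound:
$$
\int_{-\infty}^{u_0}\frac{k(u)^2}{u_0-u}\,du\le\|k\|^2,\qquad \int\frac{|k(u)|}{(b-u)^2}\,du\le\frac{\|k\|}{b-u_0}\quad(b>u_0). \tag{D1}
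$$

For an admissible pair, apply this to $k=n-n_0$. It shows that the integral defining $\mathcal G_\rho$ converges at $-\infty$, and that $\mathcal G_\rho$ is bounded below on bounded sets. Direct integration gives $\mathcal G_{\rho_0}(b)=-\sqrt b$ for $b\ge0$. Hence $\mathcal G_\rho(b)=-\sqrt b+O(1/b)$ as $b\to\infty$.

If $\psi$ is constant, then $\mathcal Q=+\infty$. Otherwise $\psi\to\infty$, and for large $s$,
$$
\mathcal B=\frac{(\sqrt\psi-\sqrt{\psi_*})^2}{2\sqrt{\psi_*}}+O(1/\psi). \tag{D2}
$$
When $\psi\ge\psi_*/4$, the error term is $O(1/\psi_*)$. When $\psi<\psi_*/4$, it is at most half the first term. Thus $\mathcal B\ge-C\Theta$, and $\mathcal Q$ is well defined. Moreover,
$$
\mathcal Q<\infty\quad\Longrightarrow\quad\int^\infty\frac{(\sqrt\psi-\sqrt{\psi_*})^2}{\sqrt{\psi_*}}\,ds<\infty. \tag{D3}
$$

Pairs with $\mathcal Q<0$ exist. Take $\psi=\psi_*$, and obtain $\rho$ from $\rho_0$ by moving a small uniform mass from $[-2,-1]$ to $[-3,-2]$. Hence $\mathcal A_r<\infty$.

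### 2. Rescaling

For $\delta>0$ set
$$
\lambda=2+\delta^2u,\qquad t=\kappa^{-1/m}\delta^{1+1/m}s,\qquad \varphi(t)=2+\delta^2\psi(s),\qquad \varepsilon_\delta=\kappa^{-1/m}\delta^{2+1/m}.
$$
Measures are transported to the variable $u$ and multiplied by $\delta^{-3}$. Note that
$$
\delta^6=\kappa^{6/(2r-3)}\,\varepsilon_\delta^{2\eta}.
$$

The semicircle law becomes a measure $\sigma^\delta\le\rho_0$, with density $\pi^{-1}\sqrt{u_-}\,(1+\delta^2u/4)_+^{1/2}$. We denote its counting function by $n_0^\delta$. The function $\varphi_*$ becomes $\psi_*^\delta$.

On $[0,t_1]$ we have $\varphi_*=\varphi_0$, and $\varphi_0(\zeta'(q))-2\sim\zeta''(q)^2/4\sim\kappa^2q^{2m}/4$ as $q\to0$. Hence $\psi_*^\delta/\psi_*\to1$ uniformly for bounded $s$. This ratio stays between two positive constants on the whole range $t\le t_1$. Similarly $\delta\,w\to1/(2\sqrt{\psi_*})$.

If $\nu$ has rescaled counting function $n$, then
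$$
\mathcal G^\delta(b):=\frac{G_\nu(2+\delta^2b)-1}\delta=\int\Big[\frac{n(u)}{(b-u)^2}-\frac{n_0^\delta(u)}{u^2}\Big]du \tag{D4}
$$
whenever $2+\delta^2b\ge\lambda_+(\nu)$. Inequality (C3) becomes
$$
\frac{\mathcal P(\nu,\varphi)-E_c}{\varepsilon_\delta}\ge\frac12\int\mathcal B^\delta\,ds,\qquad \mathcal B^\delta=\delta\,w\,(\psi-\psi_*^\delta)+\frac{1-G(\varphi_*)}\delta+\mathcal G^\delta(\psi). \tag{D5}
$$
Identity (C1) becomes
$$
\delta^{-6}I(\nu)=\frac12\|n-n_0^\delta\|^2+\delta^{-6}\int U\,d\nu. \tag{D6}
$$
For $u\ge0$, the function $\delta^{-3}U(2+\delta^2u)$ is at least $\frac23u^{3/2}$, and converges to it locally uniformly.

Suppose $I(\nu)=O(\delta^6)$. Lemma 10 shows that, whatever the value of $\psi(s)$,
$$
\mathcal B^\delta(s)\ge-C\Theta(s)\quad\text{for }t\le t_1,\qquad \int_{t>t_1}\mathcal B^\delta\,ds\ge-C\delta^3/\varepsilon_\delta=-o(1). \tag{D7}
$$
Taking $\nu=\nu_{e_c+\varepsilon}$ and $\delta^6=\Psi(e_c+\varepsilon)$ in (D5) and (D7) gives $\varepsilon\le C\varepsilon_\delta$. Equivalently,
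$$
\Psi(e_c+\varepsilon)\ge c\,\varepsilon^{2\eta}\qquad\text{for small }\varepsilon. \tag{D8}
$$

### 3. Lower bound

Suppose that $\delta^{-6}\Psi(e_c+\varepsilon_\delta)\to a<\infty$ along a sequence $\delta\to0$. We show that $a\ge\mathcal A_r$. Let $(\rho^\delta,\psi^\delta)$ be the rescaled minimising pairs, with counting functions $n^\delta$. By (D5), $\int\mathcal B^\delta ds\le-2$.

**Compactness of $\psi^\delta$.** Lemma 10 gives $\psi^\delta(0)\ge-C$. Fix $S>0$, and regard $w$ as a function of $s$. The bound (D7) at $s=2S$ holds for every value of $\psi$, so
$$
\mathcal G^\delta(b)\ge-C_S-\delta\,w(2S)\,b\qquad\text{for all }b .
$$
For $s\in[S/2,S]$ this yields
$$
\mathcal B^\delta(s)\ge\delta\,\big(w(s)-w(2S)\big)\,\psi^\delta(s)-C_S,
$$
and the coefficient of $\psi^\delta(s)$ lies between two positive constants. By (D7), $\int_{S/2}^S\mathcal B^\delta ds\le C$. Hence $\psi^\delta(S/2)$ is bounded. Along a subsequence, $\psi^\delta$ therefore converges locally uniformly to a convex nondecreasing $\psi$.

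**Compactness of $\rho^\delta$.** The functions $n^\delta-n_0^\delta$ vanish on a fixed half-line $[u_0,\infty)$. Their seminorms are bounded by (D6). By (D1) and monotonicity, the $n^\delta$ are locally bounded. Helly's theorem gives a further subsequence converging almost everywhere to the counting function of a measure $\rho$ on $(-\infty,\psi(0)]$. Fatou's lemma in (D6) shows that $(\rho,\psi)$ is admissible, with $\mathcal I(\rho)\le a$.

**Passage to the limit.** For bounded $b$, the range $u<-L$ contributes $O(L^{-1/2})$ to (D4), uniformly in $\delta$. This follows from (D1) and $n_0^\delta\le n_0$. On $u\ge-L$, apply Fatou's lemma to the first term and dominated convergence to the second. We obtain
$$
\liminf\mathcal G^\delta(\psi^\delta(s))\ge\mathcal G_\rho(\psi(s)),
$$
and hence $\liminf\mathcal B^\delta\ge\mathcal B$ pointwise. By (D7) and Fatou's lemma, $\mathcal Q(\rho,\psi)\le-1$. Thus $\mathcal A_r\le\mathcal I(\rho)\le a$.

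### 4. Upper bound

Fix an admissible pair with $\mathcal Q(\rho,\psi)<0$. We first simplify it at infinity, and then insert it at the edge of the semicircle.

**Step 1: modification of $\psi$.** By (D3) there are $T\to\infty$ along which
$$
T\,\big(\sqrt{\psi(T)}-\sqrt{\psi_*(T)}\big)^2\,\psi_*(T)^{-1/2}\to0 .
$$
Put $d=\psi(T)-\psi_*(T)$. Then $d=o(\psi_*(T))$ and $d^2\int_T^\infty\psi_*^{-3/2}ds\to0$.

Let $\ell$ be a supporting line of $\psi$ at $T$. Define $\psi_T=\psi$ on $[0,T]$ and $\psi_T=\max(\ell,\psi_*+d)$ on $[T,\infty)$. This function is convex and nondecreasing. On $[T,\infty)$ it lies between $\psi_*+d$ and $\max(\psi,\psi_*+d)$. Therefore, on that interval,
$$
\psi_T\ge\psi_*/2,\qquad (\sqrt{\psi_T}-\sqrt{\psi_*})^2\le(\sqrt\psi-\sqrt{\psi_*})^2+d^2/\psi_* .
$$
By (D2) and (D3), $\mathcal Q(\rho,\psi_T)\to\mathcal Q(\rho,\psi)$. Fix such a $T$, large enough that $\psi(T)>\psi(0)$.

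**Step 2: modification of $\rho$.** Let $\chi$ equal $1$ on $[-L,\infty)$, equal $0$ on $(-\infty,-2L]$, and be affine in between. Let $\pi_L$ be the uniform law on $[-3L,-2L]$. With $k=n-n_0$, define
$$
\rho_L=\chi\rho+(1-\chi)\rho_0-a_L\pi_L,\qquad a_L=\int\chi\,d(\rho-\rho_0)=\int\chi'k\,du .
$$
By (D1),
$$
a_L^2\le\frac1L\int_{-2L}^{-L}k^2\,du\to0 .
$$
So $\rho_L$ is a positive measure for large $L$.

Its counting function is $n_0+\chi k+k_1$, where $k_1$ is supported in $[-3L,-L]$ and $|k_1'|\le|\chi'k|+|a_L|/L$. Thus $\|k_1\|^2\le CL\int|k_1'|^2du\to0$. Also
$$
\|(1-\chi)k\|^2\le\iint_{u<-L}\Big(\frac{k(u)-k(v)}{u-v}\Big)^2du\,dv+C\int\frac{k(v)^2}{L+|v|}\,dv,
$$
which tends to zero by (D1) and dominated convergence. Hence $\mathcal I(\rho_L)\to\mathcal I(\rho)$.

The two counting functions agree on $[-L,\infty)$. By (D1), replacing $\rho$ with $\rho_L$ changes $\mathcal G_\rho(b)$ by at most $o(1)/(b+L)$. Since $\int_0^\infty ds/(\psi_T+L)$ stays bounded, $\mathcal Q(\rho_L,\psi_T)\to\mathcal Q(\rho,\psi_T)$. Fix a large $L>|\psi(0)|+1$.

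**Step 3: insertion at the edge.** Define
$$
\rho^\delta=\chi\rho+(1-\chi)\sigma^\delta-a^\delta\pi_L,\qquad a^\delta=\int\chi\,d(\rho-\sigma^\delta).
$$
Define also $\psi^\delta=\psi$ on $[0,T]$, and $\psi^\delta=\max(\ell,\psi_*^\delta+d^\delta)$ beyond $T$, where $d^\delta=\psi(T)-\psi_*^\delta(T)$. Then $a^\delta\to a_L$ and $d^\delta\to d$. For small $\delta$, these are the rescalings of a probability measure $\nu^\delta$ and a function $\varphi^\delta\in\mathcal C$.

The measure $\rho^\delta-\sigma^\delta$ differs from $\rho_L-\rho_0$ by a measure of mass zero on $[-3L,0]$, whose density tends uniformly to zero. By (D6),
$$
\delta^{-6}I(\nu^\delta)\to\mathcal I(\rho_L).
$$

Since $\psi_*$ is superlinear, there is $S>T$ with $\psi_*(S)+d>\ell(S)$. By convexity, $\psi^\delta=\psi_*^\delta+d^\delta$ for all $s\ge S$ once $\delta$ is small. Thus (D5) is an equality for our pair. It remains to pass to the limit in its right-hand side. We take $S$ large.

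On $[0,S]$, the functions $\mathcal G^\delta(b)$ and $\mathcal G_{\rho_L}(b)$ contain the same, possibly singular, term $\int\chi\,d\rho/(b-u)$. Their remaining parts converge uniformly for bounded $b\ge\psi(0)$. On $[0,T]$ we have $\psi^\delta=\psi_T$ exactly. On $[T,S]$ we have $\psi^\delta\to\psi_T$ uniformly, with values bounded away from $\psi(0)$. The other terms of $\mathcal B^\delta$ converge and are dominated by $C\psi_*^{-1/2}$. Hence $\int_0^S\mathcal B^\delta ds$ converges to $\int_0^S\mathcal B\,ds$, computed for $(\rho_L,\psi_T)$.

For $s\ge S$, the quantity $\delta\,\mathcal B^\delta$ is the sum of two terms. One is the first-order Taylor remainder of $G$ at $\varphi_*$ for the increment $\delta^2d^\delta$, which is $O(\delta^4p^{-3/2})$. The other is $(G_{\nu^\delta}-G)(\varphi^\delta)$. This is $O(\delta^3/p)$, because $\nu^\delta-\sigma$ has total variation $O(\delta^3)$ and is supported within $O(\delta^2)$ of $2$. So $|\mathcal B^\delta|\le C/\psi_*$ for $t\le t_1$, and the range $t>t_1$ contributes $O(\delta^3/\varepsilon_\delta)=o(1)$.

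Dominated convergence now gives
$$
\mathcal E(\nu^\delta)\le\mathcal P(\nu^\delta,\varphi^\delta)=E_c+\big(\mathcal Q(\rho_L,\psi_T)+o(1)\big)\,\varepsilon_\delta .
$$
Use $\nu^\delta$ as a competitor in (5), and then let $L\to\infty$ and $T\to\infty$. We find
$$
\limsup_{\varepsilon\downarrow0}\frac{\Psi(e_c+\varepsilon)}{\kappa^{6/(2r-3)}\,\varepsilon^{2\eta}}\le\frac{\mathcal I(\rho)}{|\mathcal Q(\rho,\psi)|^{2\eta}} .
$$
The infimum over admissible pairs matches the lower bound of the previous subsection. Finally, (D8) shows that $\mathcal A_r>0$. This completes the proof of Theorem 2. ∎
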